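# Sharp Statistical and Computational Sparsity Thresholds for Quantile Estimation with Missing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a marginal quantile when the response is missing at random and the selection probability is only known to be bounded below. The conditional distribution of the response is a known function, of Hölder smoothness $k\ge2$, of a linear index with $s$ nonzero coefficients. When the number of covariates is at most a small multiple of the sample size $n$, we show that the minimax rate is $n^{-1/2}+(s/n)^{(k+1)/2}$ up to logarithmic factors. Root-$n$ inference is thus possible far beyond the usual limit $s\approx n^{1/2}$, up to $s\approx n^{k/(k+1)}$ and no further. A polynomial-time version of the estimator reaches $s\approx n^{(k-1)/k}$. Under a standard hardness assumption from lattice cryptography, no polynomial-time estimator improves this second exponent. When the covariates greatly outnumber the observations, no amount of smoothness removes the limit $n^{1/2}$.

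## 1. Introduction

Inference with missing responses usually rests on two models, one for the response given the covariates and one for the selection probability. With many covariates the second is hard to justify, so it matters how much can be done with the first alone.

For the response mean, Athey, Imbens and Wager (2018) combined a sparse linear model with weights from a convex program. They obtained root-$n$ inference with no selection model when $s\log p=o(n^{1/2})$, where $p$ is the number of covariates and $s$ the number of nonzero coefficients. Hirshberg and Wager (2021) extended the approach to general function classes, and Meza (2025) to nonlinear single-index means. Celentano and Wainwright (2023) treat dense linear models, but use Gaussian covariates and a parametric selection model.

A marginal quantile is nonlinear in the coefficients even in a linear model. The estimator of Belloni et al. (2017) needs both models. Su and Wang (2020) removed the selection model by a convex program, assuming a single-index conditional distribution with Lipschitz first derivatives. Their theorem requires $s^4\log p=o(n^{1/2})$, that is, $s$ below $n^{1/8}$. It also requires the same sparsity of a dual vector that depends on the selection probability. Their simulations suggested that the sparsity condition is too strong.

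We determine how far it can be relaxed. Let $k$ be the smoothness of the conditional distribution function, and let $p\le cn$. The dense case $s=p$ is included. Up to factors $n^{o(1)}$, the largest $s$ that permits root-$n$ estimation is as follows.

| Smoothness | All estimators | Polynomial-time estimators |
|---|---|---|
| $k=2$, as in Su and Wang | $n^{2/3}$ | $n^{1/2}$ |
| any real $k\ge2$ | $n^{k/(k+1)}$ | $n^{(k-1)/k}$ |

The impossibility half of the last column assumes the hardness of continuous learning with errors (Bruna et al., 2021). Everything else is unconditional. Below either threshold, and for $p=o(n)$, the corresponding estimator is asymptotically normal. Its variance is at most the nonparametric bound of Firpo (2007). No sparsity is imposed on a dual vector or an inverse covariance matrix. We also show that the limit $n^{1/2}$ cannot be passed when $p/n\to\infty$. We know of no earlier result for this problem that passes $s\approx n^{1/2}$ or exhibits a computational barrier.

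Several ingredients come from earlier work.

- The exponent $(k-1)/k$ is the statistical threshold for a generic $k$-smooth functional of a normal mean (Koltchinskii and Zhilova, 2021). Here it turns out to be only a computational threshold.
- Taylor polynomials evaluated at independent estimates are used by Koltchinskii and Li (2023). Comparing balancing weights with the true inverse probability weights follows Athey et al. (2018) and Hirshberg and Wager (2021).
- Our lower bounds compare mixtures, as do Robins et al. (2009) and Cai and Guo (2017). They hide a non-Gaussian direction in the covariates, as in Diakonikolas, Kane and Stewart (2017).
- Song, Zadik and Bruna (2021) connected periodic single-index functions with lattice problems. Our reduction must also simulate complete cases, which leak information about the hidden direction. Embedding a low-dimensional secret to withstand leakage is in the spirit of Goldwasser et al. (2010).

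Section 2 constructs the estimators and Section 3 gives their asymptotic properties. Section 4 contains the statistical lower bounds and Section 5 the computational one. All proofs are in the Appendix.

## 2. Methodology

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|b\|_0$ for the number of nonzero entries of $b$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The standard normal density is $\phi$.

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $X\in\mathbb R^p$ and $\delta$ indicates that $Y$ is observed. The response is missing at random, so $P(\delta=1\mid X,Y)=\pi(X)$, with $\pi$ unknown. The model is
$$P(Y\le y\mid X)=h(y,X^\top\beta),\qquad \|\beta\|_0\le s,$$
where $1\le s\le p$ and each $h(\cdot,u)$ is a known distribution function with density $f(\cdot,u)$. Write $\dot h_u=\partial h/\partial u$. The target is the $\tau$-quantile $q_0$ of the marginal distribution function $F$ of $Y$.

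To fit $\beta$ we use known functions $G$ and $\mu$, with $\mu$ increasing, such that $E[G(Y)\mid X]=\mu(X^\top\beta)$. In a linear model with centered errors both are the identity. Let $k\ge2$ and $M\ge1$ be the constants in the conditions of Section 3, and put
$$K=\lceil k\rceil-1,\qquad J=1+K+\dots+K^K,\qquad e_n=(s/n)^{1/2}\log^3n .$$
Divide the sample into $B>J$ blocks of size $m=\lfloor n/B\rfloor$. The first $J$ are called auxiliary blocks and the others main blocks. Let $\mathcal Q_n$ be the set of multiples of $n^{-1/2}$ in $[-M-1,M+1]$.

**Step 1 (pilot).** Let $\Psi'=\mu$ and $\lambda=m^{-1/2}\log n$. On the first block $I_0$ compute
$$\tilde\beta=\arg\min_b\ \frac1m\sum_{i\in I_0}\delta_i\{\Psi(X_i^\top b)-G(Y_i)X_i^\top b\}+\lambda\|b\|_1 .$$
Set $\tilde u_i=X_i^\top\tilde\beta$. Let $\tilde q$ solve $m^{-1}\sum_{i\in I_0}h(\tilde q,\tilde u_i)=\tau$, and set $\hat\nu_i=h(\tilde q,\tilde u_i)\{1-h(\tilde q,\tilde u_i)\}$.

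**Step 2 (corrected imputation).** For a function $g$ and vectors $\theta_1,\dots,\theta_K$, define
$$\mathcal T[g](x;\theta_1,\dots,\theta_K)=\sum_{r=0}^K\frac{g^{(r)}(x^\top\tilde\beta)}{r!}\prod_{j=1}^r x^\top\theta_j .$$
We estimate $\theta=\beta-\tilde\beta$ recursively. An estimate of level $0$ is the zero vector. An estimate of level $l$ uses a new block $I$ and $K$ estimates $\hat\theta_1,\dots,\hat\theta_K$ of level $l-1$ that were built on disjoint blocks. With $S_I=\sum_{i\in I}\delta_iX_iX_i^\top$, it is
$$\hat\theta=\hat\theta_1+S_I^{-1}\sum_{i\in I}\delta_iX_i\,
\frac{G(Y_i)-\mathcal T[\mu](X_i;\hat\theta_1,\dots,\hat\theta_K)}{\mu'(\tilde u_i)} .\tag{2.1}$$
A generalized inverse is used if $S_I$ is singular. The $J-1$ remaining auxiliary blocks yield $K$ estimates of level $K$ on disjoint blocks. With these, set
$$\hat h(y,x)=\mathcal T[h(y,\cdot)](x;\hat\theta_1,\dots,\hat\theta_K).$$

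For a candidate vector $b$, let $\bar h(y,x;b)$ be the result of Step 2 when every $G(Y_i)$ in (2.1) is replaced by $\mu(X_i^\top b)$. The function
$$D(y,x;b)=h(y,x^\top b)-\bar h(y,x;b)$$
is known. Up to sign, it is the conditional bias that $\hat h$ would have if $b$ were true.

**Step 3 (weights).** Let $\mathcal B=\{b:\|b\|_0\le s,\ \|b-\tilde\beta\|\le1\}$, and let $D^\circ$ be $D$ truncated to $[-e_n^k,e_n^k]$. In each main block $I$, write $c_i=1/m-\delta_iw_i$ and minimize $\sum_{i\in I}\delta_iw_i^2\hat\nu_i$ subject to
$$1\le mw_i\le M\qquad(i\in I),\tag{2.2}$$
$$\Big\|\sum_{i\in I}c_i\dot h_u(y,\tilde u_i)X_i\Big\|\le 1/B\qquad(y\in\mathcal Q_n),\tag{2.3}$$
$$\Big|\sum_{i\in I}c_iD^\circ(y,X_i;b)\Big|\le e_n^{k+1}\qquad(y\in\mathcal Q_n,\ b\in\mathcal B).\tag{2.4}$$
This program is convex. Let $\hat w$ be its solution of smallest norm. If it is infeasible, put $\hat w_i=1/m$.

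**Step 4 (estimating equation).** For $y\in\mathcal Q_n$, sum over the units of all main blocks to form
$$\hat F(y)=\frac1{B-J}\sum_i\Big[\frac{\hat h(y,X_i)}m+\delta_i\hat w_i\{1(Y_i\le y)-\hat h(y,X_i)\}\Big].$$
Interpolate $\hat F$ linearly between grid points. The estimator $\hat q$ is the smallest solution of $\hat F(q)=\tau$, or $0$ if there is none. The estimator $\check q$ is defined in the same way with constraint (2.4) omitted.

The objective and (2.3) are analogues of the program of Su and Wang (2020). Step 2 reduces the bias of each imputed value to $e_n^k$. Constraint (2.4) then cancels the remaining biases against those of the complete cases, which gains one more factor $e_n$.

## 3. Asymptotic Properties

We use the following conditions.

- **(A.1)** $|q_0|\le M$ and $T:=F'(q_0)\ge1/M$.
- **(A.2)** $\pi(x)\ge1/M$ for all $x$.
- **(A.3)** The partial derivatives of $h$ of orders $1,\dots,K$ are bounded by $M$. Those of order $K$ are Hölder continuous with exponent $k-K$ and constant $M$.
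- **(A.4)** $\|v^\top X\|_{\psi_2}\le M$ and $E(v^\top X)^2\ge1/M$ for every unit vector $v$.
- **(A.5)** The derivatives of $\mu$ satisfy the bounds in (A.3), and $\mu'\ge1/M$. Given $X$, the residual $G(Y)-\mu(X^\top\beta)$ has mean zero and $\psi_1$ norm at most $M$.

**Remark 1.** For $k=2$, (A.3) asks that $f$ and $\dot h_u$ be bounded and Lipschitz, which is the smoothness used by Su and Wang. Conditions (A.4) and (A.5) take the place of their bounded covariates and their conditions on the likelihood. The identity $E[G(Y)\mid X]=\mu(X^\top\beta)$ constrains $\mu$ only on the range of the index. Condition (A.2) is the only assumption on $\pi$.

The numbers $k,M,\tau$ are fixed. Everything else, including $h$, may vary with $n$, so the results are uniform over the model. We assume
$$J<B\le\log n,\qquad B^3p\le c_0n,\qquad Be_n^2\le1,\tag{3.1}$$
where $c_0>0$ is a sufficiently small constant depending on $k$ and $M$. With $B=J+1$, this asks only that $p\le cn$ and $s\le cn/\log^6n$.

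**Theorem 1.** *Under (A.1)–(A.5) and (3.1),*
$$\hat q-q_0=O_p(n^{-1/2}+e_n^{k+1}),\qquad \check q-q_0=O_p(n^{-1/2}+e_n^{k}).$$

For inference we use the units of the main blocks. Let $\hat T$ be the average of $f(\tilde q,\tilde u_i)$, let $\hat V_1$ be the sample variance of $h(\tilde q,\tilde u_i)$, and put
$$\hat V_2=\frac m{B-J}\sum_i\delta_i\hat w_i^2\hat\nu_i,\qquad \hat\sigma^2=\frac{\hat V_1+\hat V_2}{\hat T^2}.$$
With $\nu(X)=h(q_0,X^\top\beta)\{1-h(q_0,X^\top\beta)\}$, the bound of Firpo (2007) is
$$\sigma_b^2=T^{-2}\big[\operatorname{Var}h(q_0,X^\top\beta)+E\{\nu(X)/\pi(X)\}\big].$$

**Theorem 2.** *In addition to the conditions of Theorem 1, let $B\to\infty$ and $e_n^{k+1}=o(n^{-1/2})$. Then*
$$\sqrt n\,(\hat q-q_0)/\hat\sigma\xrightarrow{d}N(0,1),\qquad \hat\sigma^2\le\sigma_b^2+o_p(1).$$
*If $e_n^k=o(n^{-1/2})$, the same holds for $\check q$, with $\hat\sigma$ computed from its own weights.*

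The two sparsity requirements are
$$s=o\big(n^{k/(k+1)}/\log^6n\big)\qquad\text{and}\qquad s=o\big(n^{(k-1)/k}/\log^6n\big).$$
Under either one, a suitable $B$ exists whenever $p=o(n)$. The true sparsity need not be known, since any upper bound in this range can serve as $s$. In a linear model with normal or logistic errors, $k$ is arbitrary, so $\check q$ allows $s=n^\alpha$ for any fixed $\alpha<1$.

## 4. Optimality of the Sparsity Condition

The lower bounds hold already in the linear model $Y=X^\top\beta+\varepsilon$, where $\varepsilon$ is independent of $(X,\delta)$ and has a known symmetric density $f$. Let $\mathcal P(f,p,s)$ be the set of such laws that satisfy $\|\beta\|_0\le s$ and (A.1)–(A.5). In this section and the next, $\tau=1/2$ and $M$ exceeds a constant depending on $k$. Remark 3 in the Appendix transfers the results to every $\tau$.

**Theorem 3.** *(i) For each $k\ge2$ there are a fixed density $f$ and $c>0$ such that, for all large $n$ and all $1\le s\le p\le n$,*
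$$\inf_{\bar q}\ \sup_{P\in\mathcal P(f,p,s)}P\Big\{|\bar q-q_0|\ge c\Big(n^{-1/2}+\frac{(s/n)^{(k+1)/2}}{(\log n)^{2+k/2}}\Big)\Big\}\ge\frac13 .$$
*The infimum is over all estimators. For $k=2$ one may take the Laplace density.*

*(ii) If $p/n\to\infty$ and $s/n^{1/2}\to\infty$, no estimator is root-$n$ consistent uniformly over $\mathcal P(\phi,p,s)$.*

Part (i) matches the rate of $\hat q$ up to logarithmic factors. Part (ii) adapts the argument of Cai and Guo (2017) and shows that a restriction of the form $p=O(n)$ is needed. We do not determine the optimal logarithmic factors or the largest admissible value of $p/n$.

**Remark 2.** In the models used for part (i), least squares imputation estimates the mean of $Y$ at the root-$n$ rate for all $s\le p\le cn$. If $\pi$ were known, inverse probability weighting would do the same for the quantile. The thresholds therefore come from the combination of a nonlinear target and an unknown selection probability.

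## 5. Computation of the Weights

The estimator $\check q$ requires a Lasso fit, least squares fits, and second-order cone programs with $O(n)$ constraints. The proofs use the constraints only up to constant factors, so approximate solutions suffice. Hence $\check q$ is computable in polynomial time, given routines that evaluate the known functions.

Constraint (2.4) ranges over all candidates $b$, and even checking it is a nonconvex problem. The next theorem shows that no other method avoids this difficulty.

In the *continuous learning with errors* problem, one receives polynomially many pairs $(z_j,\omega_j)$, where the $z_j\sim N(0,I_d)$ are independent. The task is to distinguish two cases.

- *Planted:* $\omega_j=d\,z_j^\top v+d^{-A}\xi_j \pmod{2\pi}$. Here $v$ is one uniformly random unit vector and the $\xi_j$ are independent $N(0,1)$.
- *Null:* the $\omega_j$ are independent, uniform on $[0,2\pi)$, and independent of the $z_j$.

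**Hypothesis (H).** For every fixed $A>0$, no randomized polynomial-time algorithm distinguishes the two cases with an advantage bounded away from zero as $d\to\infty$.

Bruna et al. (2021) proved that an algorithm violating (H) would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Their theorem covers every frequency above a constant multiple of $\sqrt d$, provided the ratio of frequency to noise level is polynomially bounded. As is customary, we treat real arithmetic and sampling from standard distributions as exact.

For $t\ge1$, define the nearly normal error density
$$f_t(y)=\frac{\phi(y)\{1+\tfrac12t^{1-k}\cos(ty)\}}{1+\tfrac12t^{1-k}e^{-t^2/2}}.\tag{5.1}$$
The resulting linear models satisfy (A.3) and (A.5) with a constant that does not depend on $t$.

**Theorem 4.** *Assume (H). Fix $k\ge2$, $\alpha\in(0,1)$ and $\kappa>0$, and let $p=s=\lfloor n^\alpha\rfloor$. No randomized polynomial-time estimator $\bar q$, given $t$ and the data, satisfies*
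$$\inf_{1\le t\le n}\ \inf_{P\in\mathcal P(f_t,p,s)}P\big\{|\bar q-q_0|\le n^{-\kappa}(s/n)^{k/2}\big\}\ge\frac23$$
*for all large $n$. In particular, if $\alpha>(k-1)/k$, no polynomial-time estimator is uniformly root-$n$ consistent under (A.1)–(A.5).*

Appending independent normal covariates gives the same conclusion for larger $p$. Thus $\check q$ has the best exponent attainable in polynomial time. For
$$\frac{k-1}k<\alpha<\frac k{k+1},$$
root-$n$ confidence intervals exist by Theorem 2, but under (H) they cannot be computed in polynomial time. Unlike Theorem 3(i), this is a worst-case statement over the smoothness class, because the hard density changes with $n$.

## Appendix. Proof of Main Results

The constants $c,C>0$ depend only on $k,M,\tau$ and may change between lines. "With high probability" means with probability tending to one. Put $\bar p=p+\log n$.

Let $\mathcal F_0$ be generated by the pilot block and by the $(X_i,\delta_i)$ of the other auxiliary blocks. Let $\mathcal F$ be generated by $\mathcal F_0$ and all the $(X_i,\delta_i)$. The weights are $\mathcal F$-measurable. Given $\mathcal F$, the responses outside the pilot block are independent and follow the model.

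Conditions (A.2), (A.4), (3.1) and the standard net bounds for sub-Gaussian vectors (Vershynin, 2018, Chapter 4) give, with high probability and for all blocks $I$,
$$cm\,I_p\preceq S_I\preceq\sum_{i\in I}X_iX_i^\top\preceq Cm\,I_p,\qquad \max_{i\le n}\|X_i\|^2\le C\bar p.\tag{P.1}$$

**Lemma 1.** *Under the conditions of Theorem 1, $\|\tilde\beta-\beta\|=o_p(1)$. On an $\mathcal F$-measurable event of high probability, the following hold for every main block $I$ and every $y$.*

*(i) For $i\in I$,*
$$E[\hat h(y,X_i)\mid\mathcal F]=h(y,X_i^\top\beta)-D(y,X_i;\beta),\qquad |D(y,X_i;\beta)|\le e_n^k .$$

*(ii) For all $\mathcal F$-measurable numbers $c_i$,*
$$\operatorname{Var}\Big(\sum_{i\in I}c_i\hat h(y,X_i)\,\Big|\,\mathcal F\Big)\le\frac Cm\Big\|\sum_{i\in I}c_i\dot h_u(y,\tilde u_i)X_i\Big\|^2+C\Big(\frac{\bar p}m+e_n^2\Big)\sum_{i\in I}c_i^2 .$$

*Proof.* (a) *The pilot.* By (P.1) and (A.5), the loss in Step 1 is strongly convex with modulus $c$. By Bernstein's inequality, applied given the covariates, its gradient at $\beta$ has maximum norm at most $\lambda$ with high probability. Comparing the objective at $\tilde\beta$ and at $\beta$ gives
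$$c\|\theta\|^2\le\lambda(\|\theta\|_1+\|\beta\|_1-\|\tilde\beta\|_1)\le2\lambda\sqrt s\,\|\theta\|.$$
Hence $\|\theta\|=O_p(\eta)$, where $\eta=\lambda\sqrt s\le Ce_n(\log n)^{-3/2}\to0$.

(b) *Conditional means.* The inputs of (2.1) are independent given $\mathcal F$, and $\mathcal T$ is affine in each of them. So $\bar\theta=E[\hat\theta\mid\mathcal F]$ obeys (2.1) with inputs $\bar\theta_j=E[\hat\theta_j\mid\mathcal F]$ and responses $\mu(X_i^\top\beta)$. This proves the identity in (i).

In (2.1), the term $r=1$ of $\mathcal T[\mu]$ cancels the leading $\hat\theta_1$. Taylor's theorem therefore gives $\bar\theta-\theta=S_I^{-1}\sum_{i\in I}\delta_iX_iR_i$, where
$$|R_i|\le C|X_i^\top\theta|^k+C\sum_{r=2}^K\Big|\prod_{j\le r}X_i^\top\bar\theta_j-(X_i^\top\theta)^r\Big|.\tag{P.2}$$
We claim that an estimate of level $l$ satisfies
$$\|\bar\theta-\theta\|=O_p(\eta^{\min(l+1,k)}).\tag{P.3}$$
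This holds for $l=0$ by (a). Suppose it holds at level $l-1$. Telescope each difference in (P.2). Every resulting term has one factor $X_i^\top(\bar\theta_j-\theta)$ and $r-1\ge1$ factors $X_i^\top v$ with $\|v\|=O_p(\eta)$. All these vectors are independent of block $I$. Given them, Hölder's inequality and (A.4) bound the $L_2$ norm of the right side of (P.2) by
$$O_p(\eta^k+\eta^{1+\min(l,k)}).$$
By (P.1), $\|\bar\theta-\theta\|^2\le Cm^{-1}\sum_iR_i^2$. Markov's inequality proves (P.3).

At level $K$ the exponent in (P.3) is $k$. For a unit in a main block, $\sup_y|D(y,X_i;\beta)|$ satisfies the bound (P.2) with the sum starting at $r=1$. For a vector $v$ independent of the units concerned, $\max_i|X_i^\top v|=O_p(\|v\|\sqrt{\log n})$. Hence
$$\max_i\sup_y|D(y,X_i;\beta)|=O_p\{\eta^k(\log n)^{k/2}\}=o_p(e_n^k),$$
which completes (i). For the same reason, with high probability $|X_i^\top\bar\theta_j|\le e_n$ in every block where $\hat\theta_j$ is used as an input.

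(c) *Conditional covariances.* We show by induction on the level that $\operatorname{Cov}(\hat\theta\mid\mathcal F)\preceq CI_p/m$. This is trivial at level $0$. Suppose it holds for the inputs to a block with design matrix $\mathbf X$. Put
$$a_j=\mathbf X\bar\theta_j,\qquad \Omega_j=\mathbf X\operatorname{Cov}(\hat\theta_j\mid\mathcal F)\mathbf X^\top,\qquad W_r=\Big(\prod_{j\le r}X_i^\top\hat\theta_j\Big)_{i\in I}.$$
By (P.1), $\|\Omega_j\|\le C$ and the diagonal entries of $\Omega_j$ are at most $C\bar p/m$. By conditional independence, $E[W_rW_r^\top\mid\mathcal F]$ is the entrywise product of the matrices $a_ja_j^\top+\Omega_j$ for $j\le r$.

It follows that $\operatorname{Cov}(W_r\mid\mathcal F)$ is a sum of $2^r-1$ entrywise products of positive semidefinite matrices, each containing some $\Omega_j$. Schur's inequality $\|A\circ A'\|\le\|A\|\max_iA'_{ii}$ for such matrices yields
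$$\|\operatorname{Cov}(W_r\mid\mathcal F)\|\le C(\bar p/m+e_n^2)^{r-1}.\tag{P.4}$$

After the cancellation noted in (b), $\hat\theta=S_I^{-1}\sum_i\delta_iX_iU_i$. Here $U_i$ is a combination, with bounded $\mathcal F$-measurable coefficients, of $G(Y_i)-\mu(\tilde u_i)$ and the $i$th entries of $W_2,\dots,W_K$. By (A.5) and (P.4), $\|\operatorname{Cov}(U\mid\mathcal F)\|\le C$. Thus $\operatorname{Cov}(\hat\theta\mid\mathcal F)\preceq CS_I^{-1}\preceq CI_p/m$, which completes the induction.

In a main block, this covariance bound applied to the term $r=1$ of $\hat h$ gives the first part of (ii). The bound (P.4) applied to the terms $r\ge2$ gives the second. ∎

**Lemma 2.** *Under the conditions of Theorem 1, with high probability the weights $w_i^*=1/\{m\pi(X_i)\}$ satisfy (2.2)–(2.4) in all main blocks.*

*Proof.* Constraint (2.2) follows from (A.2). Given $\mathcal F_0$ and all covariates, the variables $mc_i^*=1-\delta_i/\pi(X_i)$ of the main blocks are independent, centered and bounded by $M$.

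Given $\mathcal F_0$ alone, the vectors $mc_i^*\dot h_u(y,\tilde u_i)X_i$ are independent, centered and sub-Gaussian. With high probability their block averages have norm at most $C(\bar p/m)^{1/2}$, simultaneously over the blocks and the $O(n^{1/2})$ grid points. By (3.1) this is at most $1/B$ for large $n$, so (2.3) holds.

For (2.4), condition on $\mathcal F_0$ and all covariates. We may suppose that $S_I\succeq cmI_p$ in the auxiliary blocks and that $\max_i\|X_i\|\le n$. Then $\bar h(y,X_i;b)$ is a polynomial of bounded degree, with coefficients at most $n^C$, in the quantities $\mu(X_j^\top b)-\mu(\tilde u_j)$. Hence $b\mapsto D^\circ(y,X_i;b)$ is $n^C$-Lipschitz on $\mathcal B$.

Cover the unit ball on each of the $\binom ps$ supports. This gives a set of at most $\exp(Cs\log n)$ candidates that approximates every sum in (2.4) within $n^{-k-1}$. Since $|D^\circ|\le e_n^k$, Hoeffding's inequality and a union bound show that with high probability all these sums are at most
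$$Ce_n^k(s\log n/m)^{1/2}+n^{-k-1}\le e_n^{k+1}$$
in absolute value. ∎

**Proof of Theorem 1.** Let $r_n=e_n^{k+1}$ for $\hat q$ and $r_n=e_n^k$ for $\check q$. Put $n'=m(B-J)$, $h_i(y)=h(y,X_i^\top\beta)$ and $\hat c_i=1/m-\delta_i\hat w_i$. On the grid, $\hat F-F=A_1+A_2+A_3-A_4$, where all sums run over the main blocks and
$$A_1(y)=\frac1{n'}\sum_ih_i(y)-F(y),\qquad A_2(y)=\frac1{B-J}\sum_i\delta_i\hat w_i\{1(Y_i\le y)-h_i(y)\},$$
$$A_3(y)=\frac1{B-J}\sum_i\hat c_i\{\hat h(y,X_i)-\bar h(y,X_i;\beta)\},\qquad A_4(y)=\frac1{B-J}\sum_i\hat c_iD(y,X_i;\beta).$$
By (2.2), $E\{A_1(y)^2+A_2(y)^2\}\le C/n$.

Work on the $\mathcal F$-measurable event where both lemmas hold and $\beta\in\mathcal B$. Lemma 1(ii), (2.2), (2.3) and the triangle inequality across blocks give
$$nE[A_3(y)^2\mid\mathcal F]\le CB(B^{-2}+\bar p/m+e_n^2)\le C(B^{-1}+Be_n^2)\le C.\tag{P.5}$$
By Lemma 1(i), the truncation in $D^\circ$ is inactive at $b=\beta$. Hence $|A_4(y)|\le Cr_n$ on the grid. For $\hat q$ this follows from (2.4), and for $\check q$ from Lemma 1(i) and (2.2).

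By (A.3), $F'$ is Lipschitz. So (A.1) and monotonicity give $|F(y)-\tau|\ge c|y-q_0|$ for $|y|\le M+1$. Let $L$ be large, and consider the grid points with $|y-q_0|\ge L(n^{-1/2}+r_n)$. At such a point, $\hat F(y)-\tau$ has the sign of $y-q_0$ unless
$$|A_1(y)+A_2(y)+A_3(y)|\ge c|y-q_0|/2 .$$
By Chebyshev's inequality, the probability that this happens at any of them is at most
$$C\sum_{j\ge L-1}j^{-2}+o(1)\le C/L+o(1).$$

If all these signs are correct and $L(n^{-1/2}+r_n)\le1/2$, a root exists. Every root then lies within $(L+1)(n^{-1/2}+r_n)$ of $q_0$. If $L(n^{-1/2}+r_n)>1/2$, it is enough that the estimator and $q_0$ are bounded. ∎

**Proof of Theorem 2.** The argument is the same for both estimators.

(a) *Linearization.* Now $r_n=o(n^{-1/2})$ and $Be_n^2\to0$. By (P.5), $A_3$ and $A_4$ are $o_p(n^{-1/2})$ at each of the boundedly many grid points within $Ln^{-1/2}$ of $q_0$. At these points, $A_j(y)-A_j(q_0)$ has mean zero and variance at most $C|y-q_0|/n$ for $j=1,2$. Therefore
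$$\hat F(y)=\tau+T(y-q_0)+A_1(q_0)+A_2(q_0)+o_p(n^{-1/2}).$$
Linear interpolation preserves this expansion. With Theorem 1 it gives
$$T(\hat q-q_0)=-A_1(q_0)-A_2(q_0)+o_p(n^{-1/2}).\tag{P.6}$$

(b) *Normal limit.* Put $V_1=\operatorname{Var}h(q_0,X^\top\beta)$ and
$$V_2=n'\operatorname{Var}\{A_2(q_0)\mid\mathcal F\}=\frac m{B-J}\sum_i\delta_i\hat w_i^2\nu(X_i).$$
The weights in a main block depend only on $\mathcal F_0$ and that block. Given $\mathcal F_0$, $V_2$ is thus an average of $B-J\to\infty$ independent bounded variables. Hence $V_2=\bar V_2+o_p(1)$, where $\bar V_2=E[V_2\mid\mathcal F_0]$. By (2.2) and (A.2),
$$V:=V_1+\bar V_2\ge V_1+E\nu(X)/M\ge\tau(1-\tau)/M .$$

The summands of $A_1$ and $A_2$ are bounded by $C/n$. Expanding the characteristic function of $A_2$ given $\mathcal F$ yields
$$E\exp\Big\{\frac{\mathrm i z\sqrt{n'}\,(A_1+A_2)(q_0)}{\sqrt V}\Big\}
=E\exp\Big\{\frac{\mathrm i z\sqrt{n'}A_1(q_0)}{\sqrt V}-\frac{z^2\bar V_2}{2V}\Big\}+o(1).$$
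The variables $V$ and $\bar V_2$ are $\mathcal F_0$-measurable, and $A_1$ is independent of $\mathcal F_0$. A second expansion, given $\mathcal F_0$, shows that the right side tends to $e^{-z^2/2}$.

(c) *Variance estimation.* By (P.1) and Lemma 1, the block averages of $|\tilde u_i-X_i^\top\beta|$ are uniformly $o_p(1)$. With (A.1) and (A.3), this gives $\tilde q-q_0=o_p(1)$. Since $h$ and $f$ are Lipschitz and $m\hat w_i\le M$, the differences $\hat T-T$, $\hat V_1-V_1$ and $\hat V_2-V_2$ are all $o_p(1)$. As $n'/n\to1$, (P.6) and (b) prove the normal limit.

Finally, by Lemma 2 and the minimality of $\hat w$, with high probability
$$\hat V_2\le\frac1{n'}\sum_i\frac{\delta_i\hat\nu_i}{\pi(X_i)^2}=E\{\nu(X)/\pi(X)\}+o_p(1).$$
This proves the variance bound. ∎

**The laws used in the lower bounds.** We use the densities $\phi$ and $f_t$, the Laplace density $e^{-|y|}/2$, and the mixture
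$$f_*\propto\sum_{j\ge1}j^{-2}f_{2^j}.$$
Each is symmetric, lies between $c\phi$ and $C$, and has a nonnegative integrable characteristic function $\varphi$. Each satisfies (A.3) and (A.5), with $k=2$ in the Laplace case.

Each also satisfies the Kullback–Leibler bound
$$\mathrm{KL}\{f(\cdot-u)\,\|\,f\}\le Cu^2.\tag{P.7}$$
For the normal and Laplace densities this is a direct calculation. For $f_t$, since $k\ge2$, we have $|(\log f_t)'(y)|\le|y|+1$. So the $\chi^2$ divergence is at most $Cu^2$ when $|u|\le1$. For $|u|>1$, the Kullback–Leibler divergence is at most $u^2/2+\log3$. The bound passes to $f_*$ by joint convexity.

Let $\|b\|=\rho\le1$, $t\ge1/\rho$ and $|a|\le1/2$. Define the law $P_{b,a}$ as follows.

- $\delta$ is Bernoulli$(1/2)$.
- Given $\delta=1$, $X\sim N(0,I_p)$.
- Given $\delta=0$, $X$ has density $1+a\sin(t\,x^\top b)$ with respect to $N(0,I_p)$.
- $Y=X^\top b+\varepsilon$, where $\varepsilon$ has density $f$.

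Then $\pi(x)=1/\{2+a\sin(t\,x^\top b)\}\ge2/5$. The density of $X$ with respect to $N(0,I_p)$ lies in $[3/4,5/4]$. It follows that (A.1), (A.2) and (A.4) hold, so $P_{b,a}\in\mathcal P(f,p,s)$ whenever $\|b\|_0\le s$.

Let $H$ be the distribution function of $\varepsilon$, and let $U\sim N(0,\rho^2)$. By symmetry,
$$F(0)=\tfrac12-\tfrac12a\Gamma,\qquad \Gamma=E[H(U)\sin(tU)].$$
The inversion formula $H(u)=\frac12+\frac1\pi\int_0^\infty\sin(vu)\varphi(v)\,dv/v$ gives
$$\Gamma=\frac1{2\pi}\int_0^\infty\big\{e^{-\rho^2(v-t)^2/2}-e^{-\rho^2(v+t)^2/2}\big\}\frac{\varphi(v)}v\,dv\ \ge\ \frac ct\int_t^{t+1/\rho}\varphi(v)\,dv.\tag{P.8}$$
Since $F'\le C$, the median has the sign of $a$ and satisfies
$$|q_0|\ge c|a|\Gamma.\tag{P.9}$$
It depends on $b$ only through $\rho$.

The characteristic function of $f_t$ is at least $ct^{1-k}e^{-(v-t)^2/2}$, and that of the Laplace density is $(1+v^2)^{-1}$. So (P.8) gives
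$$\Gamma\ge\begin{cases}ct^{-k}&\text{for }f_t,\\ cj^{-2}t^{-k}&\text{for }f_*\text{ and }t=2^j,\\ c\rho^{-1}t^{-3}&\text{for the Laplace density.}\end{cases}\tag{P.10}$$

**Proof of Theorem 3.** We use Le Cam's argument. Suppose two mixtures of $n$-sample laws are within $1/3$ in total variation. Suppose also that the median is constant within each mixture and differs by $\Delta$ between them. Then every estimator errs by at least $\Delta/2$, with probability at least $1/3$, under some component. In (a) and (b), $f$ is $f_*$ or the Laplace density.

(a) *The term $n^{-1/2}$.* Take $b$ to be the first coordinate vector and $t=1$. Compare $a=0$ with $a=n^{-1/2}/4$. The $\chi^2$ divergence between the samples is at most $e^{1/16}-1$. By (P.8) and (P.9), the medians differ by at least $cn^{-1/2}$. This term dominates when $s\le\log n$, so assume from now on that $s>\log n$.

(b) *The second term.* Let $\rho^2=c_1s/n$ for a small constant $c_1$, and let $a=\{s/(32n)\}^{1/2}$. Let $t$ be a power of two with
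$$2\sqrt{\log n}\le t\rho\le4\sqrt{\log n}.$$
Let the prior $\Pi$ be uniform on $\{\pm\rho/\sqrt s\}^s\times\{0\}^{p-s}$. We compare the $\Pi$-mixtures of $P_{b,a}^n$ and $P_{b,0}^n$.

Let $\mathcal C$ consist of all the $\delta_i$ and the complete cases. The joint law of $(b,\mathcal C)$ is the same under both mixtures. Let $g(b)$ be the posterior density of $b$ given $\mathcal C$, with respect to $\Pi$. The likelihood ratio of the two mixtures is
$$\Lambda=\int\prod_{i:\delta_i=0}\{1+a\sin(tX_i^\top b)\}\,g(b)\,\Pi(db).$$

The expectation $E\log g(b)$ is the mutual information between $b$ and $\mathcal C$. It is at most the average divergence from the law of $\mathcal C$ at $b=0$. By (P.7), this is at most $Cn\rho^2=Cc_1s$. The negative part of $\log g(b)$ has mean at most $1$, because $x\log(1/x)\le1$. For small $c_1$ and large $n$, Markov's inequality gives
$$P\{g(b)>e^{s/32}\}\le1/50 .$$

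Define $\Lambda_1$ like $\Lambda$, with $g$ replaced by $g_1=g\,1(g\le e^{s/32})$. Write $E_0$ for expectation under the mixture with $a=0$. Then $\Lambda_1\le\Lambda$ and $E_0\Lambda_1\ge49/50$. For standard normal $X$,
$$E[\sin(tX^\top b)\sin(tX^\top b')]=\tfrac12\big(e^{-t^2\|b-b'\|^2/2}-e^{-t^2\|b+b'\|^2/2}\big).\tag{P.11}$$
Integrating out the covariates of the incomplete cases therefore gives
$$E_0\Lambda_1^2\le E\iint\exp\big\{na^2e^{-t^2\|b-b'\|^2/2}\big\}\,g_1(b)g_1(b')\,\Pi(db)\Pi(db').$$

Pairs with $\|b-b'\|\ge\rho$ contribute at most $e^{1/n}$. The other pairs have $b^\top b'>\rho^2/2$, which has $\Pi\otimes\Pi$ probability at most $e^{-s/8}$ by Hoeffding's inequality. They contribute at most $e^{s/32+s/16-s/8}\to0$. Hence $E_0\Lambda_1^2\le1+o(1)$, and
$$E_0|\Lambda-1|\le\tfrac1{50}+\{\tfrac2{50}+o(1)\}^{1/2}<\tfrac14 .$$
By (P.9) and (P.10), the medians differ by at least $c(s/n)^{(k+1)/2}(\log n)^{-2-k/2}$. Together with (a), this proves (i).

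(c) *Part (ii).* Let $s'=\lfloor\min\{s,(np)^{1/4},n^{2/3}\}\rfloor$. Then $s'/n^{1/2}\to\infty$ and $s'^2/p\to0$. Let $b$ have entries $n^{-1/2}$ on a uniformly random set of size $s'$, so that $\rho^2=s'/n\to0$. Take $f=\phi$, $t=1/\rho$ and $a=\pm\rho$. Expanding $H$ at zero gives $\Gamma/\rho\to\phi(0)e^{-1/2}$. So the two medians differ by at least $cs'/n\gg n^{-1/2}$.

Let $Q$ be the law under which $X\sim N(0,I_p)$, $\delta\sim\text{Bernoulli}(1/2)$ and $Y\sim N(0,1+\rho^2)$ are independent. For one observation, Mehler's formula and (P.11) give
$$E_Q\Big[\frac{dP_{b,a}}{dQ}\frac{dP_{b',a}}{dQ}\Big]=\frac12\Big(1-\frac{b^\top b'}{1+\rho^2}\Big)^{-1}+\frac12\Big(1+\frac{\rho^2}{e}\sinh\frac{b^\top b'}{\rho^2}\Big)\le1+2b^\top b'.$$
The overlap $R=nb^\top b'$ of two independent supports is hypergeometric. Its moment generating function is at most that of the corresponding binomial, so
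$$Ee^{2R}\le\exp(e^2s'^2/p)\to1 .$$
Both mixtures are therefore within $o(1)$ of $Q^n$ in total variation, which proves (ii). ∎

**Proof of Theorem 4.** Suppose that $\bar q$ exists. Fix an integer $L>\max(2k/\kappa,\,2/\alpha,\,5)$. Given $d$, set
$$n=d^L,\qquad s=\lfloor n^\alpha\rfloor,\qquad \rho=\frac{(s/n)^{1/2}}d,\qquad t=\frac{\sqrt2\,d}\rho,\qquad A=2L .$$
For large $d$ we have $d<s$ and $t\le n$. Take $f=f_t$ and $a=\pm1/2$. By (P.9) and (P.10),
$$|q_0|\ge ct^{-k}\ge cn^{-2k/L}(s/n)^{k/2}>n^{-\kappa}(s/n)^{k/2}.$$
So, on a sample from $P_{b,a}$, the sign of $\bar q$ equals that of $a$ with probability at least $2/3$. We turn this into a test that uses $3n$ pairs $(z_j,\omega_j)$.

(a) *The test.*

1. Extend each $z_j$ to $\mathbb R^s$ with fresh standard normal coordinates. Draw a uniformly random orthogonal $s\times s$ matrix $O$. Put $X_j=Oz_j$ and $\omega_j'=\omega_j+d\,z_{j,d+1}$. Let $v_1$ be column $d+1$ of $O$, and let $\mathbf X$ have rows $X_j^\top$.
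2. Draw $\zeta>0$ with $s\zeta^2\sim\chi^2_{s-1}$. Draw $\varepsilon'\sim N(0,\,I_{3n}-\rho^2\mathbf X\mathbf X^\top/s)$. Set $\mathbf Y=\sqrt2\rho\zeta\,\mathbf Xv_1+\varepsilon'$.
3. Draw $a\in\{\pm1/2\}$ and each $\delta_j\in\{0,1\}$ by fair coins. Retain unit $j$ with probability
$$\tfrac12\{1+\tfrac12t^{1-k}\cos(tY_j-\omega_j')\}\ \text{ if }\delta_j=1,\qquad \tfrac12\{1+a\sin\omega_j'\}\ \text{ if }\delta_j=0 .$$
4. Compute $\bar q$ from $(X_j,\delta_j,\delta_jY_j)$ for the first $n$ retained units. Answer "planted" if $a\bar q>0$.

If the covariance in step 2 is not positive definite, or fewer than $n$ units are retained, answer "null". The first event has vanishing probability, since $\rho^2\|\mathbf X\|^2/s=O_p(d^{-2})$. The test runs in polynomial time.

(b) *The null case.* The $\omega_j'$ are independent and uniform modulo $2\pi$, and they are independent of $(\mathbf X,\mathbf Y,\delta,a)$. The retention indicators are thus fair coins, independent of these variables. The data given to $\bar q$ are then independent of $a$. So the test answers "planted" with probability at most $1/2$.

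(c) *The planted case.* Let $v_2=O(v^\top,0)^\top$, and put
$$b=\frac{\rho(v_1+v_2)}{\sqrt2},\qquad b'=\frac{\rho(v_1-v_2)}{\sqrt2}.$$
Then $(b/\rho,b'/\rho)$ is a uniformly random orthonormal pair. Given $(O,v)$, the matrix $\mathbf X$ has independent standard normal entries, so it is independent of this pair. By the choice of $t$,
$$\omega_j'=tX_j^\top b+n^{-2}\xi_j\pmod{2\pi}.$$

The test does not know $b$. We show that $\mathbf Y$ nevertheless follows the normal linear model with coefficient $b$, up to a vanishing error. Since $\sqrt2\rho v_1=b+b'$,
$$\mathbf Y=\mathbf Xb+(\mathbf X\zeta b'+\varepsilon')+(\zeta-1)\mathbf Xb .$$
The last term has norm $O_p(s^{-1/2}n^{1/2}\rho)=O_p(1/d)$. Given all variables except $\varepsilon'$, it shifts a normal vector whose covariance is at least $I_{3n}/2$ with high probability. Deleting it therefore changes the law of $(b,\mathbf X,\mathbf Y)$ by $o(1)$ in total variation.

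Given $(b,\mathbf X)$, the vector $b'$ is uniform on the sphere of radius $\rho$ orthogonal to $b$. Hence
$$\zeta b'\sim N\big(0,(\rho^2I_s-bb^\top)/s\big),$$
and, still given $(b,\mathbf X)$,
$$\mathbf X\zeta b'+\varepsilon'\sim N\big(0,\ I_{3n}-\mathbf Xbb^\top\mathbf X^\top/s\big).$$
This covariance differs from the identity in one direction only, by $\|\mathbf Xb\|^2/s=O_p(d^{-2})$. So the law of $(b,\mathbf X,\mathbf Y)$ is within $o(1)$ of the law under which $\mathbf Y-\mathbf Xb\sim N(0,I_{3n})$ independently of $(b,\mathbf X)$.

The $\xi_j$ are independent of $(b,\mathbf X,\mathbf Y)$. Under the natural coupling, deleting the terms $n^{-2}\xi_j$ changes some retention decision with probability $O(1/n)$.

After these changes the units are independent and identically distributed given $(b,a)$. Each is retained with probability at least $1/2$, so $n$ are retained with high probability. A retained complete case has $X\sim N(0,I_s)$ and an independent error with density $f_t$. A retained incomplete case has covariate density $1+a\sin(t\,x^\top b)$ with respect to $N(0,I_s)$. A retained unit is complete with probability $1/2+O(e^{-t^2/2})$, and $ne^{-t^2/2}\to0$.

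Jointly with $(b,a)$, the retained data are thus within $o(1)$ in total variation of a sample from $P_{b,a}$. The test answers "planted" with probability at least $2/3-o(1)$. Together with (b), this contradicts (H).

For the last assertion of the theorem, note that $\alpha>(k-1)/k$ gives $n^{-1/2}=o\{n^{-\kappa}(s/n)^{k/2}\}$ for small $\kappa$. ∎

**Remark 3.** For general $\tau$, put $\gamma=\min(\tau,1-\tau)$ and append one covariate equal to zero. Independently replace each unit, with probability $1-\gamma$, by a complete case whose covariate vector is the new coordinate vector. Its response is $u_0+\varepsilon$, where $u_0$ solves $\gamma/2+(1-\gamma)H(-u_0)=\tau$. The new law belongs to the model with $(p+1,s+1)$, for a constant $M$ that depends also on $\tau$. It satisfies $F(0)=\tau-\gamma a\Gamma/2$, so (P.9) holds for its $\tau$-quantile. The replacement uses only the known error density, so the proofs of Theorems 3 and 4 carry over.
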